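\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Moves}{\mathit{Moves}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\CPre}{\mathit{CPre}}
\newcommand{\Attr}{\mathit{Attr}}
\newcommand{\Cost}{\mathit{Cost}}
\newcommand{\JRank}{\mathit{JRank}}
\newcommand{\JG}{G^{\diamond}}
\newcommand{\toproof}{\noindent\textit{Proved in Appendix~\ref{app:proofs}.}}

\title{A little help from potentials:\\ a short proof that Joker rank equals cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Joker game, Player 1 may pay one Joker to dictate the result of a move. Van den Bos and Stoelinga proved that, in a finite concurrent reachability game with deterministic strategies, the least number of Jokers that guarantees a win from a state equals the rank of that state in their Joker attractor. We give a short, self-contained proof: rank and cost are both the greatest solution of the same one-step inequalities. The argument uses no attractor strategies, no termination argument for plays, and no value iteration. From the theorem we then recover the optimality of Joker attractor strategies, their exact Joker count, and determinacy.
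\end{abstract}

\section{Introduction}

\paragraph{Winning with Jokers.}
We consider two players who move concurrently on a finite graph, where Player 1 wants to reach a set $R$ of states. If she cannot enforce this, it is natural to ask how much help she needs. Van den Bos and Stoelinga \cite{BS25} measure help in \emph{Jokers}. A Joker lets her choose, for one move, the opponent's action and the next state as well as her own action.

Two numbers are then attached to a state $q$. Its \emph{cost} is the least number of Jokers that suffices in the worst case, taken over all deterministic strategies with arbitrary memory. Its \emph{Joker rank} comes from a backward computation that alternates attractors with predecessor steps, and counts the predecessor steps taken until $q$ appears. The central theorem on Joker games \cite[Theorem~4.7]{BS25} is that
\[
\JRank(q)=\Cost(q)\qquad\text{for every state } q.
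\]

\paragraph{Our approach.}
The original proof extracts a strategy from the computation, shows that it wins, counts its Jokers, and shows that no other strategy does better. We bypass this strategy altogether. Call a function on states a \emph{potential} if it is zero on $R$ and no action can force it down by more than the action costs. Written in terms of sublevel sets, this condition consists of the very rules that generate the Joker attractor. Hence the rank is the greatest potential. The cost is a potential too, and it bounds every potential from above, because the opponent can always keep the potential as high as possible. So the two functions coincide.

\paragraph{Contributions.}
The results proved here are due to \cite{BS25}; our contribution is the route to them.
\begin{enumerate}
\item We prove that rank equals cost under the original assumptions, without invoking any earlier result. One argument covers finite and infinite ranks, and Joker states play no role in it.
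\item We derive the four properties of Joker games in \cite[Section~5]{BS25}. Three of them were prerequisites of the original proof; here they come after the theorem.
\end{enumerate}
The results of \cite{BS25} on admissibility, numbers of moves and randomization are not treated.

\paragraph{Paper organization.}
Section~\ref{sec:related} discusses earlier proofs and the origin of the ideas we use. Section~\ref{sec:games} fixes notation. Section~\ref{sec:joker} presents the main theorem, Section~\ref{sec:properties} its consequences, and Section~\ref{sec:conclusions} our conclusions. Appendix~\ref{app:proofs} contains all proofs.

\section{Related work}\label{sec:related}

\paragraph{The original proof.}
In \cite{BS25}, the equality is deduced from three other theorems, after witnessed attractors and their strategies have been defined. Theorem~5.1 there shows that these strategies win and counts their Jokers; it distinguishes three kinds of states and relies on the correctness of classical attractor strategies \cite{AHK98}. Theorem~5.2 identifies the winning region through four inclusions, which settles the states of infinite rank. Theorem~5.3 proves optimality by induction on the rank, with separate cases for Joker states and other states. Our proof of the equality needs none of these steps. It does not assume the classical attractor theorem either, but yields it as the case of cost zero.

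\paragraph{Attractor hierarchies.}
Ranks that count losses of control appear in the work of Ramangalahy \cite{Ram98} on testing, which Henry et al.\ \cite{HJM18} extend to timed systems. Bartocci et al.\ \cite{BBMMN20} define the turn-based form of the Joker attractor and read off a strategy from a lexicographic rank. Dallal et al.\ \cite{DNT16} and Neider et al.\ \cite{NWZ20} study a dual problem, in which the exceptional moves harm the player. The latter prove that a rank equals the resilience of a state, for a broad class of winning conditions. They do so by tracking when ranks are assigned and by combining winning strategies of auxiliary games.

\paragraph{Cost games.}
The theorem can also be approached through general cost games. For turn-based min-cost reachability games, Brihaye et al.\ \cite{BGHM17} obtain the value as the greatest fixed point of the Bellman operator by analysing value iteration. For nonnegative costs there are Dijkstra-like algorithms \cite{KGZ06,Ber19}. A proof along these lines includes the convergence or correctness of the algorithm, and must still relate its result to the Joker attractor. Our description of the cost is the inequality form of this known fixed point characterization. In that form it has a direct proof of a few lines, and it matches the definition of the Joker attractor term by term.

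\paragraph{Potentials.}
The tools we use are classical. That distances in a graph form the greatest feasible potential is the duality of shortest paths, proved by summing inequalities along a path \cite{Sch03}. Describing an extremal fixed point by inequalities goes back to Knaster and Tarski \cite{Tar55}. What we add is the observation that these two ideas make the analysis of attractor strategies unnecessary for the theorem.

\section{Concurrent games}\label{sec:games}

We use the model of \cite{BS25}. Both players pick an action at the same time, and the pair of actions determines a set of possible next states.

\begin{defi}
A \emph{concurrent game} $G=(Q,q^0,\Act_1,\Act_2,\Gamma_1,\Gamma_2,\Moves)$ has a finite set $Q$ of states, an initial state $q^0$, and finite action sets $\Act_1$ and $\Act_2$. In state $q$, Player $i$ has a nonempty set $\Gamma_i(q)\subseteq\Act_i$ of enabled actions. The set $\Moves(q,a,x)\subseteq Q$ is nonempty precisely when $a\in\Gamma_1(q)$ and $x\in\Gamma_2(q)$.
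\end{defi}

Throughout, $G$ is an arbitrary such game and $R\subseteq Q$ an arbitrary set of goal states.

\begin{defi}
A \emph{play} from $q_0$ is an infinite sequence $q_0\langle a_0,x_0\rangle q_1\langle a_1,x_1\rangle\cdots$ with $q_{j+1}\in\Moves(q_j,a_j,x_j)$ for all $j$. It is \emph{winning} if it visits $R$. A \emph{strategy} from $q$ maps each finite prefix of a play from $q$, ending in a state, to an action enabled for its player in that state. The \emph{outcomes} of a Player 1 strategy $\sigma$ from $q$ are the plays from $q$ in which all her actions are those prescribed by $\sigma$. The strategy is \emph{winning} if all its outcomes are.
\end{defi}

Strategies belong to Player 1 unless stated otherwise.

\begin{exa}\label{ex:game}
Our running example has states $1,2,3,4,g,z$ and goal $R=\{g\}$. Player 2 has a single action $x$, and the moves are as follows.
\[
\begin{array}{c|ccccccc}
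\text{state, Player 1 action} & 1,a & 2,a & 2,b & 3,a & 4,a & g,a & z,a\\ \hline
\text{next states} & \{2,z\} & \{3\} & \{2\} & \{4,g\} & \{g,z\} & \{g\} & \{z\}
\end{array}
\]
Player 1 has a winning strategy only from $g$.
\end{exa}

\section{Joker games}\label{sec:joker}

\subsection{Costs in Joker games}

Jokers are extra actions of Player 1, and they are the only actions she pays for.

\begin{defi}
The \emph{Joker game} $\JG$ extends $G$ as follows. Whenever $q'\in\Moves(q,a,x)$, Player 1 has in $q$ the additional action $(a,x,q')$, called a \emph{Joker}, which leads to $q'$ whatever Player 2 does. Her actions from $G$ are called \emph{ordinary}. We put $\Cost(q,\alpha)=1$ if $\alpha$ is a Joker, and $\Cost(q,\alpha)=0$ if $\alpha$ is ordinary.

The cost of a winning play of $\JG$ is the number of Jokers played before its first visit to $R$. Other plays have cost $\infty$. For a strategy $\sigma$ in $\JG$ and a state $q$,
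\[
\Cost(\sigma)=\sup_{\pi\text{ outcome of }\sigma}\Cost(\pi),
\qquad
\Cost(q)=\inf_{\sigma\text{ strategy from }q}\Cost(\sigma).
\]
A strategy attaining the infimum is \emph{cost-minimal}.
\end{defi}

Since all costs lie in the well-ordered set $\N\cup\{\infty\}$, every state has a cost-minimal strategy.

For a Player 1 action $\alpha$ enabled in state $q$ of $\JG$, let $\Post(q,\alpha)$ be the set of all possible next states, over all enabled actions of Player 2. This set is finite and nonempty. For a Joker it is a singleton.

\subsection{Ranks in Joker games}

The rank is built from the controllable predecessor and the predecessor of a set $X\subseteq Q$. A state has a move into $X$ exactly if it has a Joker into $X$, so the two operators can be written in the same form:
\begin{align*}
\CPre(X)&=\{q\mid \Post(q,\alpha)\subseteq X\text{ for some ordinary action $\alpha$ enabled in $q$}\},\\
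\Pre(X)&=\{q\mid \Post(q,\alpha)\subseteq X\text{ for some Joker $\alpha$ enabled in $q$}\}.
\end{align*}
Both are monotone in $X$.

\begin{defi}\label{def:rank}
The \emph{attractor} of $X\subseteq Q$ is $\Attr(X)=\bigcup_{i\in\N}\Attr^i(X)$, where $\Attr^0(X)=X$ and $\Attr^{i+1}(X)=\Attr^i(X)\cup\CPre(\Attr^i(X))$. Let
\[
S_0=R,\qquad J_k=\Attr(S_k),\qquad S_{k+1}=J_k\cup\Pre(J_k).
\]
The \emph{Joker attractor} is the union of the chain $J_0\subseteq J_1\subseteq\cdots$. The \emph{Joker rank} of $q$ is $\JRank(q)=\min\{k\mid q\in J_k\}$, with $\min\emptyset=\infty$.
\end{defi}

The set $J_k$ is written $\mathit{JAttr}^k(G,R)$ in \cite{BS25}.

\begin{exa}
In Example~\ref{ex:game} we find $J_0=\{g\}$, $S_1=\{3,4,g\}$, $J_1=\{2,3,4,g\}$ and $S_2=J_2=\{1,2,3,4,g\}$. The states $1,2,3,4,g,z$ have ranks $2,1,1,1,0,\infty$.
\end{exa}

\subsection{Potentials in Joker games}

The following notion connects costs with ranks. We compare functions pointwise.

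\begin{defi}
A \emph{potential} is a function $f\colon Q\to\N\cup\{\infty\}$ that is zero on $R$ and satisfies
\begin{equation}\label{eq:pot}
f(q)\le \Cost(q,\alpha)+\max_{q'\in\Post(q,\alpha)}f(q')
\end{equation}
for every state $q$ and every Player 1 action $\alpha$ of $\JG$ enabled in $q$.
\end{defi}

Intuitively, the Joker attractor puts a state into $J_k$ only when \eqref{eq:pot} forces its value to be at most $k$, so it leaves all values as large as possible. On the other side, a potential has to drop to zero before Player 1 wins, and the opponent can make her pay for each unit of that drop.

\begin{thm}\label{thm:main}
For every finite concurrent game and every goal $R$, both $\JRank$ and $\Cost$ are the greatest potential. In particular, $\JRank(q)=\Cost(q)$ for all $q\in Q$.
\end{thm}
\toproof

\begin{exa}
It would not suffice to check that rank and cost both solve the Bellman equation, that is, that they are potentials for which \eqref{eq:pot} is tight for some action in each state outside $R$. In Example~\ref{ex:game}, the values $1,0,1,1,0,\infty$ also solve this equation, because of the free loop in state $2$. Taking the greatest potential excludes such solutions, and so replaces the usual argument that a strategy makes progress.
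\end{exa}

\section{Properties of Joker games}\label{sec:properties}

We now recover Theorems 5.1--5.4 of \cite{BS25}. Nothing in this section is used for Theorem~\ref{thm:main}.

\paragraph{1. Joker count and minimality.}
A Joker attractor strategy plays, in each state, an action that caused the state to be added in Definition~\ref{def:rank}. We express the witnesses of \cite[Section~4.3]{BS25}, including the classical attractor witnesses within $J_0$, by means of a depth.

\begin{defi}
The \emph{depth} of a state $p$ of finite rank $k$ is $d(p)=\min\{i\mid p\in\Attr^i(S_k)\}$. A \emph{Joker attractor strategy} acts as follows whenever the current state $p\notin R$ has finite rank $k$.
\begin{itemize}
\item If $d(p)=0$, it plays a Joker into $J_{k-1}$. Such a state lies in $\Pre(J_{k-1})\setminus J_{k-1}$, with $k\ge1$, and is called a \emph{Joker state}.
\item If $d(p)>0$, it plays an ordinary action $a$ with $\Post(p,a)\subseteq\Attr^{d(p)-1}(S_k)$.
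\end{itemize}
\end{defi}

Each of these moves lowers the rank by exactly its cost, which leads to the following result.

\begin{thm}\label{thm:strategies}
Every Joker attractor strategy is cost-minimal. From a state $q$ of finite rank, each outcome of a Joker attractor strategy reaches $R$ with exactly $\JRank(q)$ Jokers, and each outcome of a cost-minimal strategy reaches $R$ with at most $\JRank(q)$ Jokers.
\end{thm}
\toproof

\medskip
A cost-minimal strategy need not be a Joker attractor strategy. States $3$ and $4$ of our example mimic the counterexample in \cite[Figure~4]{BS25}. From state $3$, Player 1 can play $a$, and use a Joker to $g$ only if the game moves to $4$. This has the minimal cost $1$, but plays no Joker in the Joker state $3$.

\paragraph{2. Winning states and determinacy.}
With enough Jokers, Player 1 can follow any path of $G$. Therefore she wins wherever a path to the goal exists.

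\begin{thm}\label{thm:region}
For a state $q$, the following are equivalent: (a) $q$ is in the Joker attractor; (b) Player 1 has a winning strategy from $q$ in $\JG$; (c) some play of $G$ from $q$ visits $R$. Moreover, $\JG$ is determined: from every other state, Player 2 can keep the game outside $R$.
\end{thm}
\toproof

\section{Conclusions}\label{sec:conclusions}

Rank and cost agree because they are the greatest solution of the same inequalities, which the rank expresses through sets and the cost through plays. Attractor strategies are needed only for the statements that mention them. We leave open whether a similar description simplifies the treatment of randomized Joker strategies.

\appendix
\section{Proofs}\label{app:proofs}

\noindent\textbf{Theorem~\ref{thm:main}.}
\textit{For every finite concurrent game and every goal $R$, both $\JRank$ and $\Cost$ are the greatest potential. In particular, $\JRank(q)=\Cost(q)$ for all $q\in Q$.}

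\begin{proof}
\emph{The rank.} For $f\colon Q\to\N\cup\{\infty\}$, write $F_k=\{q\mid f(q)\le k\}$. Inequality \eqref{eq:pot} says that $\Post(q,\alpha)\subseteq F_k$ implies $q\in F_{k+\Cost(q,\alpha)}$, for all $k\in\N$. So $f$ is a potential if and only if, for all $k\in\N$,
\begin{equation}\label{eq:levels}
R\subseteq F_0,\qquad \CPre(F_k)\subseteq F_k,\qquad \Pre(F_k)\subseteq F_{k+1}.
\end{equation}
For $f=\JRank$ we have $F_k=J_k$. These sets satisfy \eqref{eq:levels} by Definition~\ref{def:rank}, since each attractor iteration stabilizes in the finite set $Q$. Now let $f$ be any potential. By \eqref{eq:levels}, an attractor iteration started inside $F_k$ stays inside $F_k$. Thus $S_0\subseteq F_0$, and
\[
S_k\subseteq F_k\ \Longrightarrow\ J_k\subseteq F_k\ \Longrightarrow\ S_{k+1}\subseteq F_k\cup\Pre(F_k)\subseteq F_{k+1}.
\]
Hence $J_k\subseteq F_k$ for all $k$, that is, $f\le\JRank$.

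\smallskip
\emph{The cost.} The function $\Cost$ is zero on $R$. It satisfies \eqref{eq:pot}, because Player 1 can play $\alpha$ and then follow a cost-minimal strategy from the state reached. Now let $f$ be any potential, and $\sigma$ any strategy from a state $q_0$. Form an outcome $q_0\langle\alpha_0,x_0\rangle q_1\cdots$ of $\sigma$ by always taking $q_{j+1}\in\Post(q_j,\alpha_j)$ with the largest value of $f$, together with an action $x_j$ that allows this move. If the outcome avoids $R$, then $\Cost(\sigma)=\infty$. If it first visits $R$ at $q_n$, then $f(q_n)=0$, and $n$ applications of \eqref{eq:pot} give
\[
f(q_0)\le\sum_{j<n}\Cost(q_j,\alpha_j)\le\Cost(\sigma).
\]
In both cases $f(q_0)\le\Cost(\sigma)$. Hence $f\le\Cost$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:strategies}.}
\textit{Every Joker attractor strategy is cost-minimal. From a state $q$ of finite rank, each outcome of a Joker attractor strategy reaches $R$ with exactly $\JRank(q)$ Jokers, and each outcome of a cost-minimal strategy reaches $R$ with at most $\JRank(q)$ Jokers.}

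\begin{proof}
Consider a move of a Joker attractor strategy from a state $p\notin R$ of finite rank $k$ to a state $p'$.
\begin{itemize}
\item If $d(p)=0$, the move is a Joker and $p'\in J_{k-1}$. Inequality \eqref{eq:pot} for $\JRank$ gives $k\le1+\JRank(p')$, so $p'$ has rank exactly $k-1$.
\item If $d(p)>0$, the move is ordinary and $p'\in\Attr^{d(p)-1}(S_k)\subseteq J_k$. If $p'$ had rank below $k$, then $p\in\Pre(J_{k-1})\subseteq S_k$, contrary to $d(p)>0$. So $p'$ has rank $k$, and $d(p')<d(p)$.
\end{itemize}
The pair (rank, depth) thus decreases lexicographically, so every outcome from a state $q$ of finite rank reaches $R$. On the way, the rank falls from $\JRank(q)$ to $0$, by one at each Joker and at no other move. The outcome therefore costs exactly $\JRank(q)$, which is $\Cost(q)$ by Theorem~\ref{thm:main}. Hence the strategy is cost-minimal. If $q$ has infinite rank, then $\Cost(q)=\infty$ and every strategy from $q$ is cost-minimal. Finally, each outcome of a cost-minimal strategy from $q$ costs at most $\Cost(q)=\JRank(q)$.
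\end{proof}

\noindent\textbf{Theorem~\ref{thm:region}.}
\textit{For a state $q$, the following are equivalent: (a) $q$ is in the Joker attractor; (b) Player 1 has a winning strategy from $q$ in $\JG$; (c) some play of $G$ from $q$ visits $R$. Moreover, $\JG$ is determined: from every other state, Player 2 can keep the game outside $R$.}

\begin{proof}
By Theorem~\ref{thm:main}, (a) means that $\Cost(q)<\infty$. A strategy of finite cost is winning, so (a) implies (b). Any play of $\JG$ becomes a play of $G$ through the same states when each move with a Joker $(a,x,q')$ is relabelled $\langle a,x\rangle$, so (b) implies (c). If a play of $G$ from $q$ reaches $R$ in $n$ moves, then Player 1 can enforce these moves with $n$ Jokers, so (c) implies (a). If (c) fails, the same relabelling shows that no play of $\JG$ from $q$ visits $R$, so any Player 2 strategy keeps the game outside $R$.
\end{proof}

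\end{document}
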